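# ON A CONVERGENCE CRITERION IN RANDOM SEARCH FOR A GLOBAL EXTREMUM

Claude

*Autonomous unpublished manuscript*

Many methods of global random search alternate two operations: points with large values of the objective function are multiplied, and the copies are displaced at random. Ermakov and Zhiglyavskii [1] described such methods by a recursion for probability distributions (see also the monographs [2], [3]). Their main theorem asserts that the distributions concentrate at a unique, suitably regular maximum point, provided that the displacements die out and the mass of each neighborhood of that point stays bounded away from zero. Their proof, the only one known to us, combines Prokhorov's theorem, a diagonal extraction of subsequences and a lemma on powers of the objective function.

This note replaces that argument by one inequality for the ratio of two integrals. One correction to the statement is unavoidable. In [1] the displacements are required to die out at each fixed starting point, and an example below shows that the theorem is false if this is read literally. We prove it when they die out uniformly in the starting point. The same proof gives a necessary and sufficient condition, so it covers every case in which the conclusion of the theorem is true.

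The idea of following the ratio of the masses of a bad set and a good set is not new. It is used, in the absence of displacements, in Lemma 2 of [1], and it is the standard way of eliminating dominated strategies in evolutionary dynamics [4], [5]. Here it is applied to a single step of the recursion, with continuous functions in place of sets.

Let $(X,\rho)$ be a compact metric space and $f$ a non-negative Borel function on $X$ attaining its maximum $f^*>0$ at $x^*$. Write
$$\rho_*(x)=\rho(x,x^*),\qquad B_\varepsilon=\{\rho_*\le\varepsilon\},\qquad P(\psi)=\int_X\psi\,dP,$$
and let $\delta_x$ be the unit mass at $x$. The procedure of [1] is determined by an initial distribution $P_0$, transition probabilities $Q_s(y,dx)$ and sample sizes $N_s$.

**Algorithm 1.**

1. *Draw generation $0$, consisting of $N_0$ independent points with distribution $P_0$.*

2. *Measure $f$ at the points of generation $s$. The measurements are positive and may contain random errors.*

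3. *Draw the $N_{s+1}$ points of generation $s+1$ independently, each by selecting a point $y$ of generation $s$ with probability proportional to its measurement and moving it according to $Q_s(y,dx)$. Repeat from step 2.*

Two sequences of probability measures are associated with this algorithm in [1]. Both have $P_s(f)>0$ and satisfy a recursion
$$P_{s+1}(dx)=\frac1{P_s(f)}\int_X P_s(dy)\,f(y)\,T_s(y,dx),\qquad s=0,1,\dots. \tag{1}$$
The first, formula (6) of [1], is the model of an infinite sample, and has $T_s=Q_s$. In the second, formula (2) of [1], $P_s$ is the unconditional distribution of a point of generation $s$. Here $T_s(y,dx)=Q_s(y,dx)+\Delta_s(dx)$, where $\Delta_s$ is the signed measure that makes (1) exact. To treat both at once, we let $T_s$ be any bounded signed kernel and write $T_s\psi(y)=\int_X\psi(x)\,T_s(y,dx)$.

We need three of the conditions of [1], and retain their letters:

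d) the maximum point $x^*$ is unique, and $f$ is continuous near it;

f) the set $A(\gamma)=\{f\ge f^*-\gamma\}$ is connected for all sufficiently small $\gamma>0$;

g) $\liminf_{s\to\infty}P_s(B_\varepsilon)>0$ for every $\varepsilon>0$.

Condition f) is weaker than its counterpart in [1]. The assumptions made there about a reference measure, bounded transition densities and the number of discontinuities of $f$ will not be used.

The remaining hypothesis of [1] is that $T_s(y,\cdot)\to\delta_y$ weakly for each $y$. Its uniform version is
$$\sup_{y\in X}|T_s\psi(y)-\psi(y)|\to0\quad\text{for every }\psi\in C(X), \tag{2}$$
and its averaged version is
$$P_s\big(f\cdot(T_s\psi-\psi)\big)\to0\quad\text{for every }\psi\in C(X). \tag{3}$$

We begin by separating the values of $f$ near $x^*$ from those far from it.

**Lemma 1.** *Under conditions* d) *and* f), *for every $\varepsilon>0$ there are $\theta>0$ and $0<a<b$ such that $f\le a$ outside $B_\varepsilon$ and $f\ge b$ on $B_\theta$.*

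PROOF. Decreasing $\varepsilon$, we may assume that $f$ is continuous on $B_\varepsilon$. The compact set $\{\rho_*=\varepsilon\}$ does not contain $x^*$, so it is disjoint from $A(\gamma)$ for all small $\gamma\in(0,f^*)$. For such a $\gamma$, small enough for f) to apply, $\rho_*(A(\gamma))$ is an interval containing $0$ but not $\varepsilon$. Hence $A(\gamma)\subset B_\varepsilon$. Take $a=f^*-\gamma$ and $b=f^*-\gamma/2$, and choose $\theta$ by the continuity of $f$ at $x^*$. ∎

**Theorem 1.** *Let conditions* d) *and* f) *hold, and let the probability measures $P_s$ satisfy* (1). *If* g) *and* (2) *hold, then $P_s\to\delta_{x^*}$ weakly. More precisely, $P_s\to\delta_{x^*}$ weakly if and only if* g) *and* (3) *hold.*

PROOF. Since $f$ is bounded, (2) implies (3). By (1), condition (3) is the same as
$$P_s(f)\,P_{s+1}(\psi)=P_s(f\psi)+o(1)\quad\text{for every }\psi\in C(X). \tag{4}$$

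Assume g) and (4). Fix $\varepsilon>0$, take $\theta,a,b$ from Lemma 1, and put
$$u=\max(\rho_*-\varepsilon,0),\qquad v=\max(\theta-\rho_*,0).$$
These functions are continuous, and $fu\le au$, $fv\ge bv$. Since $v\ge\theta/2$ on $B_{\theta/2}$, condition g) keeps $P_s(v)$, and hence $P_s(fv)$, bounded away from zero for large $s$. In particular, the ratios $r_s=P_s(u)/P_s(v)$ are bounded for large $s$. Apply (4) to $u$ and to $v$, and divide. The factor $P_s(f)$ cancels, leaving
$$r_{s+1}=\frac{P_s(fu)+o(1)}{P_s(fv)+o(1)}\le\frac ab\,r_s+o(1).$$
Thus $\limsup r_s\le(a/b)\limsup r_s$, so $r_s\to0$ and $P_s(u)\le\theta r_s\to0$. As $\rho_*\le\varepsilon+u$ and $\varepsilon$ is arbitrary, $P_s(\rho_*)\to0$. Therefore $P_s\to\delta_{x^*}$ weakly.

Conversely, let $P_s\to\delta_{x^*}$. Then $P_s(B_\varepsilon)\to1$ for every $\varepsilon>0$, which gives g). The functions $f$, $\psi$ and $f\psi$ are bounded and continuous at $x^*$, so $P_s(f)P_{s+1}(\psi)$ and $P_s(f\psi)$ both tend to $f^*\psi(x^*)$. This is (4). ∎

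The proof in [1] also depends on (4). It asserts that $P_{s_k}\to\nu$ implies $P_{s_k+1}\to f\nu/\nu(f)$, and for continuous $f$, under g), this assertion is equivalent to (4). It does not follow from convergence of the kernels at each fixed point, as we now show.

**Example.** Let $X=[0,1]$ with Lebesgue measure as reference measure, and let $f(x)=2-x$ be measured without error, so that $x^*=0$. Put
$$t_s=\frac1{s+2},\qquad E_s=(0,t_s)\cup(1-t_s,1),$$
and let $P_0$ be uniform on $E_0$, that is, on $X$. Let $Q_s(y,\cdot)$ be the uniform distribution on $E_{s+1}$ if $y\in E_s$, and on $X\cap[y-t_s,y+t_s]$ otherwise. These distributions have densities at most $s+2$. The sets $E_s$ decrease and have empty intersection, so $Q_s(y,\cdot)\to\delta_y$ weakly for every $y\in X$.

By induction, $P_s$ is uniform on $E_s$. This is true both for (1) with $T_s=Q_s$ and for the unconditional distributions in Algorithm 1, whatever the $N_s$; in particular $\Delta_s=0$. For each $\varepsilon>0$ we have $P_s(B_\varepsilon)\ge1/2$ for large $s$, and the sets $A(\gamma)$ are intervals of positive length. Thus all the hypotheses of Theorem 1 of [1] are satisfied, for both sequences. Nevertheless,
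$$P_s\to\tfrac12(\delta_0+\delta_1).$$

We turn to the two types of transition probabilities singled out in [1]. For these, the comparison in the proof of Theorem 1 has no error term, and neither g) nor (2) has to be assumed.

Let $T_s=Q_s$ and $0<a<b$. Suppose that $U_s,V_s$, $s\ge s_0$, are Borel sets such that $f\le a$ on $U_s$, $f\ge b$ on $V_s$, $P_{s_0}(V_{s_0})>0$, and
$$Q_s(y,U_{s+1})=0\ \text{ for }y\notin U_s,\qquad Q_s(y,V_{s+1})=1\ \text{ for }y\in V_s.$$
Then (1) gives $P_s(f)P_{s+1}(U_{s+1})\le aP_s(U_s)$ and $P_s(f)P_{s+1}(V_{s+1})\ge bP_s(V_s)$. Dividing and iterating, we obtain
$$P_s(U_s)\le\frac{(a/b)^{s-s_0}}{P_{s_0}(V_{s_0})}\to0. \tag{5}$$

**Corollary 1.** *Let* d), f) *and* (1) *hold with $T_s=Q_s$. Suppose that $Q_s(y,\{f\ge f(y)\})=1$ for all $s$ and $y$, and that $P_0(B_\varepsilon)>0$ for all $\varepsilon>0$. Then $P_s\to\delta_{x^*}$ weakly.*

PROOF. Given $\varepsilon$, take $\theta,a,b$ from Lemma 1. Apply (5) with $s_0=0$, $U_s=\{f\le a\}\supset X\setminus B_\varepsilon$ and $V_s=\{f\ge b\}\supset B_\theta$. ∎

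This contains Corollary 2 of [1], in which a proposed move is rejected if it decreases $f$. No convergence of the proposal distributions is required.

**Corollary 2.** *Let* d), f) *and* (1) *hold with $T_s=Q_s$. Suppose that $Q_s(y,\cdot)$ is concentrated within distance $\beta_s$ of $y$ for all $s$ and $y$, where $\sum\beta_s<\infty$, and that $P_s(B_\varepsilon)>0$ for all $s$ and all $\varepsilon>0$. Then $P_s\to\delta_{x^*}$ weakly.*

PROOF. Given $\varepsilon$, take $\theta,a,b$ from Lemma 1. Put $\tau_s=\sum_{t\ge s}\beta_t$ and choose $s_0$ with $\tau_{s_0}<\min(\varepsilon,\theta)$. By the triangle inequality, (5) applies to $U_s=\{\rho_*>2\varepsilon-\tau_s\}$ and $V_s=\{\rho_*\le\theta-\tau_s\}$. Since $U_s\supset X\setminus B_{2\varepsilon}$, we get $P_s(B_{2\varepsilon})\to1$. ∎

In the setting of Corollary 3 of [1], where the steps are rescalings of a continuous density $\varphi$ with bounded support, the condition $P_s(B_\varepsilon)>0$ follows by induction on $s$ if, for example, $\varphi(0)>0$.

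We close with a caution about finite samples. For the unconditional distributions in Algorithm 1, conditions (2) and (3) concern $Q_s+\Delta_s$, as does the corresponding hypothesis of Theorem 1 of [1]. They cannot always be secured by taking the $N_s$ large. Indeed, take $X$, $f$ and $P_0$ as in the example, with steps of length at most $\beta_s$, where $\sum\beta_s\le1/4$. With probability $2^{-N_0}$ generation $0$ lies in $[1/2,1]$, and then all generations lie in $[1/4,1]$. So no choice of the $N_s$ gives convergence to $\delta_0$, contrary to Corollary 4 of [1]. That corollary rests on Lemma 1 of [1], whose proof treats the limit of averages of exchangeable variables as independent of those averages. Song and Li [6] refuted the same assertion where it occurs in another paper. None of the lemmas of [1] has been used above.
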